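# On Comparing Time Windows in Preemptive Scheduling of Unrelated Parallel Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that jobs have been scheduled preemptively on unrelated parallel processors, each within its own interval of time. It is proved that the intervals may be moved in any way that increases no pairwise overlap, and there will still be a schedule giving each job the same time on each processor. For intervals that are shared by classes of jobs, alongside unrestricted jobs, a polynomial test decides whether one system of intervals is at least as good as another on all instances, whatever their lengths. As a consequence, starting and completion times can be treated as variables of a single linear program once the order of the starts and the order of the completions are given. How the two sequences interleave need not be known. In particular, convex piecewise linear costs can be minimized in polynomial time under arbitrary release dates and a prescribed order of delivery.

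## 1. Introduction

The question studied in this paper is when one system of time windows is at least as good as another for preemptive scheduling, no matter what the jobs and processors may be. Enlarging the windows obviously does no harm. Moving them is a different matter, since any number of jobs may compete for the processors at once. We show that the comparison nevertheless depends only on how the windows overlap in pairs. We then use this fact to extend the linear programming method of Lawler and Labetoulle [10] to problems in which the order of events is only partly known.

We adopt the model of [10]. There are processors $i=1,\dots,m$ and jobs $j=1,\dots,n$. At each moment a schedule matches some of the jobs to distinct processors, and the matching may be changed finitely often without penalty. The *matrix* of a schedule is $T=(t_{ij})$, where $t_{ij}$ is the total time job $j$ spends on processor $i$. Given positive processing times $p_{ij}$, the schedule is *feasible* if

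$$\sum_i t_{ij}/p_{ij}=1,\qquad j=1,\dots,n. \tag{1.1}$$

Given coefficients $c_{ij}$, its *cost of processing* is $\sum c_{ij}t_{ij}$. In an *open shop* the matrix $T$ itself is prescribed.

A *calendar* is a finite union of half-open intervals in a horizon $[0,H)$, and a *window* is a calendar consisting of one interval. We write $|W|$ for the total length of $W$. Let the jobs be divided into classes $0,1,\dots,q$. In a schedule *under* calendars $W=(W_1,\dots,W_q)$, jobs of class $k\ge1$ are processed only during $W_k$, while those of class 0 may use the whole horizon. The usual situation, with a separate class for each job and none in class 0, is a special case. We say that $I=(I_1,\dots,I_q)$ *dominates* $W$ if, for every choice of processors, jobs, classes of the jobs and processing times, there is a feasible schedule under $I$ whenever there is one under $W$.

Our principal result is that if the $I_k$ are windows and $|I_k|=|W_k|$ for all $k$, then $I$ dominates $W$ if and only if

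$$|I_k\cap I_l|\le |W_k\cap W_l|\qquad\text{for all }k,l. \tag{1.2}$$

The matrix of the schedule can even be kept unchanged. Thus a change of windows that preserves lengths, and is harmless for two jobs on one processor, is harmless for any number of jobs on any number of unrelated processors. When the lengths differ, we show that dominance by windows is equivalent to the solvability of a small linear program.

The main application is to windows whose ends are to be chosen. The program in [10] has one set of variables for each period between consecutive events, and so presupposes the order of all events. If there are release dates, a given order of completions can be interleaved with them in exponentially many ways. We obtain a single program, with $O(mn^3)$ variables, that covers all the interleavings.

The earlier results of this kind known to us concern more special processors. For one processor, Horn's conditions [6] are linear once the starts and the completions are each ordered, and Antoniadis et al. [1] minimize weighted flow time plus energy for a given completion order. For equal-length jobs with release dates, total completion time was minimized by linear programming on identical processors by Baptiste et al. [2], and on uniform processors by Kravchenko and Werner [8]. Prot, Bellenguez-Morineau and Lahlou [13] treat identical processors when jobs may be assumed to finish in order of release. Our formulation allows unrelated processors and any two orders. Some assumption on order is needed, since without one the minimization of total completion time on unrelated processors is NP-hard [16].

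The proof combines Shapley's observation [15] that jobs are substitutes in the assignment problem with an inequality for submodular functions (Lemma 2), which we believe to be new. The case of that inequality concerning the measure of a union follows from Hunter's spanning tree bound [7]. The case of nested calendars is a form of Lorentz's rearrangement inequality [11]. It also resembles the Kneser–Poulsen theorems on pushing balls apart [3].

After the applications, we consider restrictions on the sets of processors that may be busy together. The pairwise criterion survives such a restriction exactly when the permitted sets form a matroid.

## 2. Assignment Formulation of the Comparison Problem

Call $T$ *realizable* under $W$ if it is the matrix of a schedule under $W$, whether or not (1.1) holds. For the two systems to be compared, put

$$A(t)=\{k: t\in W_k\},\qquad B(t)=\{k:t\in I_k\}.$$

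Cut the horizon into periods $e=1,\dots,N$ of lengths $\lambda_e$, on each of which $A(t)$ has a constant value $A_e$. Let $P_e$ be the convex hull of the incidence matrices of the matchings that use only jobs of the classes in $A_e\cup\{0\}$. The realizable matrices form the polytope $\sum_e\lambda_eP_e$.

Now take real weights $w_{ij}$. For a set $J$ of jobs, let $M(J)$ be the greatest weight of a matching that uses only jobs in $J$. For $X\subseteq\{1,\dots,q\}$, let $J_X$ be the set of jobs of the classes in $X\cup\{0\}$, and define

$$h(X)=M(J_X)-M(J_\emptyset).$$

The maximum of $\sum w_{ij}t_{ij}$ over the matrices realizable under $W$ is then $H\cdot M(J_\emptyset)+\int_0^H h(A(t))\,dt$. A polytope is determined by the maxima of linear functions on it. Hence every matrix realizable under $W$ is realizable under $I$, provided that

$$\int_0^H h(A(t))\,dt\le\int_0^H h(B(t))\,dt \tag{2.1}$$

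for every choice of weights.

All that we need to know about $h$ is contained in the following lemma, due to Shapley [15].

**Lemma 1.** *The function $h$ is nondecreasing, vanishes on the empty set, and is submodular:*
$$h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y).$$

*Proof.* Only submodularity requires argument. The map $X\mapsto J_X$ preserves unions and intersections, so it suffices to prove that $M$ is submodular.

Superimpose optimal matchings for $J\cup J'$ and for $J\cap J'$. The components are alternating paths and cycles. Call a job *special* if it lies in just one of $J,J'$. A special job meets no edge of the second matching, so it can occur only at an end of a path. A path joining two jobs has an even number of edges, and its end edges come from different matchings. Thus no component contains two special jobs.

In each component we can therefore give the edges of one matching to $J$ and those of the other to $J'$, in such a way that the special job, if any, goes to the set containing it. This produces matchings for $J$ and $J'$ of total weight $M(J\cup J')+M(J\cap J')$. Q.E.D.

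## 3. Windows of Unchanged Length

We begin with an example. Three jobs have windows $[0,3)$, $[1,4)$, $[2,5)$, and are scheduled as on the left below. Rows are processors and columns are units of time.

$$
\begin{array}{|c|c|c|c|c|}\hline 1&1&2&2&3\\ \hline \cdot&2&1&3&\cdot\\ \hline \cdot&\cdot&3&\cdot&\cdot\\ \hline\end{array}
\qquad\qquad
\begin{array}{|c|c|c|c|c|c|}\hline 1&1&\cdot&2&3&2\\ \hline \cdot&\cdot&1&3&2&\cdot\\ \hline \cdot&\cdot&3&\cdot&\cdot&\cdot\\ \hline\end{array}
$$

Move the second window past the third, to $[3,6)$. The overlaps of the pairs 12, 13, 23 change from $2,1,2$ to $0,1,2$, so (1.2) holds. Job 2 cannot simply be shifted with its window, for it would collide with job 3. The same matrix is nevertheless realized by the schedule on the right.

It is essential that the $I_k$ be windows. Let $W_k=[0,1)\cup[k,k+1)$ for $k=1,2,3$, and compare these with $[0,2)$, $[1,3)$ and $[0,1)\cup[2,3)$. In both systems all lengths are 2 and all overlaps are 1. Yet one processor can work for four units under the first system and for only three under the second.

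The general argument rests on the following inequality. We state it for sets in an arbitrary measure space, writing $|V|$ for measure.

**Lemma 2.** *Let $h$ be a nondecreasing submodular function on the subsets of $\{1,\dots,q\}$, with $h(\emptyset)=0$. Let $V_1,\dots,V_q$ be measurable sets and $I_k=[S_k,C_k)$ bounded intervals such that*

$$|V_k|\le|I_k|,\qquad |V_k\setminus V_l|\le|I_k\setminus I_l|\qquad\text{for all }k,l. \tag{3.1}$$

*Then*

$$\int h(\{k:\omega\in V_k\})\,d\omega\le\int h(\{k:t\in I_k\})\,dt. \tag{3.2}$$

*Proof.* We first reduce to the case $|V_k|=|I_k|$. Let $d_k=|I_k|-|V_k|$. Adjoin a disjoint copy of the real line to the space, and add its interval $[0,d_k)$ to $V_k$. The left side of (3.2) does not decrease. If $d_k\le d_l$, then $|V_k\setminus V_l|$ is unchanged. The inequality for the opposite difference also remains true, because now

$$|V_l\setminus V_k|-|V_k\setminus V_l|=|I_l|-|I_k|=|I_l\setminus I_k|-|I_k\setminus I_l|.$$

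So (3.1) is preserved.

Next, for a nonempty set $Q$ of indices, let $V_Q=\bigcap_{k\in Q}V_k$ and $I_Q=\bigcap_{k\in Q}I_k$. We claim that

$$|V_Q|\ge|I_Q|. \tag{3.3}$$

We may suppose $I_Q$ is nonempty. If $I_k\subseteq I_l$ for distinct $k,l\in Q$, then $|V_k\setminus V_l|=0$, and $l$ can be removed from $Q$ without changing either side. After such removals, $Q$ can be listed as $k_1,\dots,k_s$ with both the left and the right endpoints increasing. These intervals have a common point, so $|I_{k_u}\setminus I_{k_{u+1}}|=S_{k_{u+1}}-S_{k_u}$. A point of $V_{k_1}$ outside $V_Q$ lies in some $V_{k_u}\setminus V_{k_{u+1}}$. Therefore

$$|V_Q|\ge|V_{k_1}|-\sum_{u<s}|V_{k_u}\setminus V_{k_{u+1}}|\ge(C_{k_1}-S_{k_1})-(S_{k_s}-S_{k_1})=|I_Q|.$$

Finally, number the intervals so that $S_1\le\dots\le S_q$. For $Y\subseteq\{1,\dots,k-1\}$ let $h_k(Y)=h(Y\cup\{k\})-h(Y)$. This is nonnegative, and by submodularity it is nonincreasing in $Y$. Define

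$$F_k(\omega)=h_k(\{l<k:\omega\in V_l\})\ \text{ on }V_k,\qquad G_k(t)=h_k(\{l<k:t\in I_l\})\ \text{ on }I_k.$$

By telescoping, the two sides of (3.2) are $\sum_k\int_{V_k}F_k$ and $\sum_k\int_{I_k}G_k$. We compare them term by term.

Fix $t\in I_k$ and let $Q=\{l\le k:t\in I_l\}$. Each $I_l$ with $l\in Q$ contains $[S_k,t]$. By (3.3), $V_Q$ is a subset of $V_k$ of measure at least $t-S_k$. On this subset $F_k\le G_k(t)$, since $h_k$ is nonincreasing. Consequently, for every real $z$,

$$|\{F_k\le z\}|\ \ge\ \sup\{t-S_k: t\in I_k,\ G_k(t)\le z\}\ \ge\ |\{G_k\le z\}|,$$

where an empty supremum is taken as zero. As $|V_k|=|I_k|$, it follows that $|\{F_k>z\}|\le|\{G_k>z\}|$. Integration over $z\ge0$ gives $\int_{V_k}F_k\le\int_{I_k}G_k$. Q.E.D.

When $|I_k|=|W_k|$ for all $k$, condition (1.2) is the same as (3.1) with $V_k=W_k$. The two lemmas then give (2.1).

Conversely, suppose (1.2) fails for some $k,l$. Take one processor, a job of class $k$ and length $|W_k\setminus W_l|$, and a job of class $l$ and length $|W_l|$. Both lengths are positive. The jobs can be scheduled under $W$ but not under $I$, because $|I_k\cup I_l|<|W_k\cup W_l|$. We have proved the following theorem.

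**Theorem 3.** *Let $W_1,\dots,W_q$ be calendars and $I_1,\dots,I_q$ windows, with $|I_k|=|W_k|$ for all $k$. Then $I$ dominates $W$ if and only if (1.2) holds. In that case every matrix realizable under $W$ is realizable under $I$.*

## 4. Windows of Arbitrary Length

If some windows are longer than the calendars they replace, the extra length may compensate for larger overlaps. To account for this, we allow each calendar to be enlarged by a fraction of each period. With the periods of Section 2, consider the system

$$
\begin{aligned}
&0\le y_{ke}\le1,\qquad y_{ke}=1\ \text{ if }k\in A_e,\\
&\sum_e\lambda_e\,y_{ke}\le|I_k|&&\text{for all }k,\\
&\sum_e\lambda_e\max\{0,\,y_{ke}-y_{le}\}\le|I_k\setminus I_l|&&\text{for all }k\ne l.
\end{aligned}\tag{4.1}
$$

Introducing a variable for each maximum turns this into a linear program with $O(q^2N)$ variables.

Suppose (4.1) has a solution. Let $V_k$ be the set of points $(t,\theta)$ of the plane such that $t$ lies in a period $e$ and $0\le\theta<y_{ke}$. These sets satisfy (3.1). For $0\le\theta<1$, the point $(t,\theta)$ belongs to $V_k$ for every $k\in A(t)$. Since $h$ is nondecreasing, Lemma 2 yields (2.1).

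Now suppose (4.1) has no solution. We shall construct an instance that is feasible under $W$ and not under $I$.

Consider the vectors that are at least as large as the left sides of the last two lines of (4.1), for some $y$ satisfying the first line. They form a closed convex set, closed under increase of coordinates, which does not contain the vector of right sides. Separate the two strictly, by nonnegative multipliers $\alpha_k$ and $\beta_{kl}$. For subsets of $\{1,\dots,q\}$ put

$$g(Y)=\sum_{k\in Y}\alpha_k+\sum_{k\in Y,\ l\notin Y}\beta_{kl},\qquad \varphi(X)=\min_{Y\supseteq X}g(Y).$$

In period $e$, take for $y$ the incidence vector of a set attaining $\varphi(A_e)$. The separation gives

$$\int_0^H\varphi(A(t))\,dt>\sum_k\alpha_k|I_k|+\sum_{k\ne l}\beta_{kl}|I_k\setminus I_l|=\int_0^H g(B(t))\,dt\ge\int_0^H\varphi(B(t))\,dt. \tag{4.2}$$

These expressions are continuous and positively homogeneous in the multipliers, so we may take the multipliers to be integers.

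Form a network on nodes $1,\dots,q$ and a sink, with $\beta_{kl}$ arcs from $k$ to $l$ and $\alpha_k$ arcs from $k$ to the sink. Then $g(Y)$ counts the arcs leaving $Y$. Let each arc be a processor. At node $k$ place one job of class 0 for each entering arc, and one job of class $k$ for each leaving arc. Call a job *suited* to all the arcs incident with its node.

Let $\mu(X)$ be the greatest number of suited pairs in a matching that uses only jobs in $J_X$. Let $n_k$ be the number of such jobs at node $k$. By König's theorem,

$$\mu(X)=\min_{Y\subseteq\{1,\dots,q\}}\Big(\text{number of arcs incident with }Y+\sum_{k\notin Y}n_k\Big).$$

For $k\in X$, the number $n_k$ is the degree of $k$, so adding $k$ to $Y$ does not increase the expression. We may thus confine ourselves to $Y\supseteq X$. The sum then counts the arcs entering the nodes of $\{1,\dots,q\}\setminus Y$. The arcs incident with $Y$ are those with head in $Y$, together with the $g(Y)$ arcs leaving $Y$. Hence

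$$\mu(X)=\varphi(X)+\sum_{k\ne l}\beta_{kl},$$

and (4.2) shows that $\int_0^H\mu(A(t))\,dt>\int_0^H\mu(B(t))\,dt$.

Construct a schedule under $W$ by using a largest matching of suited pairs in each period. Let $p_j$ be the time that job $j$ receives, and discard the jobs that receive none. Set $p_{ij}=p_j$ for suited pairs and $p_{ij}=p_j/\varepsilon$ for all others. This schedule is feasible, and $\sum_jp_j=\int_0^H\mu(A(t))\,dt$. A feasible schedule under $I$ would imply, by (1.1), that

$$\sum_jp_j\le\int_0^H\mu(B(t))\,dt+\varepsilon mH,$$

which is false for small $\varepsilon>0$. This completes the proof of the general criterion.

**Theorem 4.** *For calendars $W_1,\dots,W_q$ and windows $I_1,\dots,I_q$, the following are equivalent.*

*(a) $I$ dominates $W$.*

*(b) For all processors, jobs and classes of the jobs, every matrix realizable under $W$ is realizable under $I$.*

*(c) System (4.1) has a solution.*

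*For rational endpoints, dominance by a system of windows can therefore be decided in polynomial time.*

The proof that (a) implies (c) uses several jobs in a class, as well as jobs of class 0. Neither was needed for Theorem 3.

## 5. Linear Programming Formulation with Variable Windows

From now on each job $j$ has its own window $[S_j,C_j)$. The job must be processed within the window, but need not be running at either end of it. We may think of $C_j$ as the time at which the finished job is *delivered*.

Let $\sigma(j)$ and $\pi(j)$ be the positions of job $j$ in two given orders. We say that $(S,C)$ *respects* these orders if $0\le S_j\le C_j$ for all $j$, the $S_j$ are nondecreasing in the order $\sigma$, and the $C_j$ are nondecreasing in the order $\pi$.

A pair $(a,b)$, with $0\le a,b\le n$, will represent the state in which $a$ windows have opened and $b$ have closed. Call the pair *admissible* if $\pi(j)\le b$ implies $\sigma(j)\le a$. For each admissible pair introduce a length $x_{ab}\ge0$. Introduce also variables $t^{ab}_{ij}\ge0$, fixed at zero unless $\sigma(j)\le a$ and $\pi(j)>b$. With all sums over admissible pairs, the constraints are

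$$\sum_i t^{ab}_{ij}\le x_{ab},\qquad \sum_j t^{ab}_{ij}\le x_{ab},\qquad t_{ij}=\sum_{a,b}t^{ab}_{ij}, \tag{5.1}$$

$$S_j=\sum_{(a,b):\,a<\sigma(j)}x_{ab},\qquad C_j=\sum_{(a,b):\,b<\pi(j)}x_{ab}. \tag{5.2}$$

A schedule in windows respecting the orders gives a solution at once. Let $x_{ab}$ be the time spent in state $(a,b)$ before $\max_jC_j$, and let $t^{ab}_{ij}$ record the processing done in that state.

The converse is less evident. A solution may give positive length to both $(a,b')$ and $(a',b)$, with $a<a'$ and $b<b'$, although no schedule passes through both states. Theorem 3 removes this difficulty.

A nonnegative matrix whose row and column sums are at most $x$ is the matrix of a schedule of length $x$, which can be found in polynomial time [5, 10]. So for each admissible pair we can construct a block of length $x_{ab}$ with matrix $(t^{ab}_{ij})$. Place the blocks end to end, in any order.

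Let $D_j$ be the union of the blocks with $a<\sigma(j)$, and $E_j$ the union of those with $b<\pi(j)$. Then $|D_j|=S_j$ and $|E_j|=C_j$, and admissibility gives $D_j\subseteq E_j$. The sets $D_j$ increase in the order $\sigma$, and the sets $E_j$ in the order $\pi$. In particular, $(S,C)$ respects the orders.

Job $j$ is processed only during the calendar $W_j=E_j\setminus D_j$, which has length $C_j-S_j$. Moreover,

$$|W_j\cap W_k|\ge|E_j\cap E_k|-|D_j\cup D_k|=\min\{C_j,C_k\}-\max\{S_j,S_k\}.$$

Thus the windows $[S_j,C_j)$ satisfy (1.2), and $T$ is realizable in them.

**Theorem 5.** *A triple $(S,C,T)$ extends to a solution of (5.1)–(5.2) if and only if $(S,C)$ respects $\sigma$ and $\pi$ and $T$ is realizable in the windows $[S_j,C_j)$. For each pair of orders, these triples therefore form a convex polyhedron, described by a linear program with $O(mn^3)$ variables.*

Once $(S,C,T)$ has been found, the order of all events is known. To obtain the schedule itself, give each $x_{ab}$ the actual duration of its state, solve (5.1) again, and place the blocks in chronological order.

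The assumption of a common order cannot be dropped. Two unit jobs on one processor can be delivered at times $(1,2)$ or $(2,1)$, but not at $(3/2,3/2)$.

## 6. Release Dates and Costs of Processing

Suppose job $j$ is unavailable before its release date $r_j\ge0$. We let $\sigma$ be the order of release, and add the equations $S_j=r_j$ and (1.1) to the program. Only the order $\pi$ remains to be specified. The objective may be any *convex piecewise linear* function, by which we mean one given explicitly as a sum of maxima of affine functions.

For maximum lateness with respect to due dates $d_j$, the order $\pi$ is also known. Lateness at most $L$ means that the windows $[r_j,d_j+L)$ suffice. So we let $\pi$ be the due date order and add the equations $C_j=d_j+L$. Theorem 5 now gives the following.

**Theorem 6.** *Consider preemptive scheduling on unrelated processors with arbitrary release dates.*

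*(a) If the order of delivery is prescribed, and $f$ is nondecreasing, convex and piecewise linear, then $f(C_1,\dots,C_n)+\sum c_{ij}t_{ij}$ can be minimized in polynomial time.*

*(b) With no order prescribed, the least maximum lateness attainable at processing cost at most $K$ is the value of a single linear program, and is a convex function of $K$.*

The convexity in (b) was observed in [10] for jobs that are all available at time zero. With release dates, the usual procedure is to search among the $O(n^2)$ values of $L$ at which a deadline passes a release date (see [9] for identical and uniform processors). Part (b) shows that convexity holds across all of these values.

The theorem extends to processors that each have finitely many speeds, with a power consumption for each. We split $t_{ij}$ into one variable per speed, whereupon (1.1) and the total energy are linear. Thus weighted flow time plus energy can be minimized for a given delivery order, as was shown for one processor in [1].

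Theorem 3 also allows us to compare release dates that come in different orders. For fixed $p_{ij}$, let $F(r)$ be the least attainable maximum flow time $\max_j(C_j-r_j)$. Take release vectors $r^1,\dots,r^s$, and nonnegative numbers $\theta_1,\dots,\theta_s$ with sum 1. For each $u$, contract the time scale of an optimal schedule for $r^u$ by the factor $\theta_u$, and place the resulting schedules end to end.

The combined schedule satisfies (1.1). The contracted windows of job $j$ form a calendar $W_j$ of length $\bar F=\sum_u\theta_uF(r^u)$, and

$$|W_j\setminus W_k|=\sum_u\theta_u\min\{F(r^u),|r^u_j-r^u_k|\}.$$

For the windows $I_j=[r_j,r_j+\bar F)$ we have $|I_j\setminus I_k|=\min\{\bar F,|r_j-r_k|\}$. Comparing the two expressions, we obtain the next theorem.

**Theorem 7.** *If $|r_j-r_k|\ge\sum_u\theta_u|r^u_j-r^u_k|$ for all $j,k$, then $F(r)\le\sum_u\theta_uF(r^u)$. In particular, the optimal maximum flow time does not increase when the release dates are moved so that no two come closer together. For a fixed order of arrival, it is a convex function of the release dates.*

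## 7. Problems in Which the Orders Can Be Deduced

We now consider problems in which no order is part of the input. Number the jobs so that $r_1\le\dots\le r_n$, and let the objective be $\sum_jf_j(C_j)$. Assume that

$$f_j\text{ is nondecreasing, convex and piecewise linear, and }f_j-f_k\text{ is nondecreasing for }j<k. \tag{7.1}$$

Total completion time is an example. So is weighted tardiness, when due dates are nondecreasing and weights are nonnegative and nonincreasing.

Suppose $j<k$ and $C_j>C_k$. By (7.1), interchanging the two delivery times does not increase the objective. If such an interchange is always feasible, finitely many of them give $C_1\le\dots\le C_n$, and Theorem 5 applies. To make the interchange, we hand to job $k$ all the processing that $j$ receives after $C_k$. We must then repay $j$, at the expense of $k$, within $[r_k,C_k)$.

Suppose first that the processors are *uniform*, so that $p_{ij}=p_j/s_i$ for speeds $s_i$, and that $p_j\le p_k$. A familiar exchange argument applies (compare [2]). Let $\xi$ and $\eta$ be the amounts of work originally done on $j$ in $[r_k,C_k)$ and after $C_k$. Let the two jobs trade places throughout $[r_k,\tau)$. As $\tau$ runs from $r_k$ to $C_k$, the work on $j$ in $[r_k,C_k)$ changes continuously from $\xi$ to $p_k\ge\xi+\eta$. For some $\tau$ it equals $\xi+\eta$, as required.

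Suppose next that we have an open shop with $t_{ij}\le t_{ik}$ for all $i$. Let $\xi_i$ and $\eta_i$ be the times originally spent by $j$ on processor $i$ in $[r_k,C_k)$ and after $C_k$. Regard a waiting job as being on processor 0. Let $z_{uv}$ be the time in $[r_k,C_k)$ during which $j$ is on $u$ and $k$ is on $v$.

Viewed as a flow on the nodes $0,\dots,m$, the array $z$ has net inflow $t_{ik}-\xi_i\ge\eta_i\ge0$ at each $i\ge1$. Decompose it into cycles and paths from node 0. By scaling down the paths we obtain a flow $0\le z'\le z$ with net inflow exactly $\eta_i$ at each $i\ge1$. Let the jobs trade places for $z'_{uv}$ of the $z_{uv}$ units of time. Then $j$ gains and $k$ loses exactly $\eta_i$ on processor $i$, again as required.

For a problem in which the starts also vary, dispense with release dates and let the jobs be subject to an *interval order* $\prec$. This means that the sets of predecessors form a chain under inclusion, and hence so do the sets of successors. Suppose that a job must wait for a fixed time $\delta\ge0$ after each of its predecessors is finished. (For $\delta=0$, see Djellab [4].) Given a schedule with completion times $C_j^*$ and makespan $Z$, put

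$$S_k=\max\big(\{0\}\cup\{C^*_j+\delta:j\prec k\}\big),\qquad C_j=\min\big(\{Z\}\cup\{S_k-\delta:j\prec k\}\big).$$

Each job is processed within its window. The $S_k$ are nondecreasing in the number of predecessors, and the $C_j$ are nonincreasing in the number of successors. Both orders are therefore known. It remains to minimize $Z$ subject to (1.1), (5.1), (5.2), $C_j\le Z$, and $C_j+\delta\le S_k$ for $j\prec k$.

**Theorem 8.** *The following preemptive problems are solvable in polynomial time, with the number of processors part of the input.*

*(a) Minimize $\sum f_j(C_j)$ on uniform processors, where (7.1) holds, $r_1\le\dots\le r_n$ and $p_1\le\dots\le p_n$.*

*(b) Minimize $\sum f_j(C_j)$ in an open shop, where (7.1) holds, $r_1\le\dots\le r_n$ and $t_{i1}\le\dots\le t_{in}$ for each $i$.*

*(c) Minimize makespan on unrelated processors, subject to an interval order with a common time lag.*

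Part (a) contains the polynomial solvability of the equal-length problems of [2] and [8], and carries the agreeable case of [13] over to uniform processors for these objectives. The programs for identical processors in [2] and [13] are smaller than ours.

## 8. A General Limit on the Method

One might suspect that these results hold wherever processing can be divided freely in time. To see that they do not, fix $m$ and a nonempty family $\Delta$ of sets of processors, closed under taking subsets. Require the set of busy processors to belong to $\Delta$ at all times. In this section we allow $p_{ij}=\infty$, meaning that job $j$ cannot use processor $i$.

Let $\Pi(\Delta)$ be the problem of minimizing $\sum C_j$, given release dates, deadlines for delivery, and the order of delivery.

Suppose first that $\Delta$ is a matroid, with rank function $\rho$. The permitted matchings are the common independent sets of two matroids on the pairs $(i,j)$. The first requires distinct jobs. The second requires distinct processors that form a set in $\Delta$. By Edmonds' matroid intersection theorem [14, Ch. 41], their convex hull is given by

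$$z\ge0,\qquad\sum_iz_{ij}\le1,\qquad\sum_{i\in R}\sum_jz_{ij}\le\rho(R)\ \text{ for all sets }R\text{ of processors}. \tag{8.1}$$

It is known that Lemma 1 remains true (see [12]); here is a short proof. To compute $M(J)$, replace the bound 1 by 0 for $j\notin J$, and dualize the constraints on jobs. The greedy algorithm for the second matroid then gives

$$M(J)=\min_{u\ge0}\Big(\sum_{j\in J}u_j+\int_0^\infty\rho(R(u,\theta))\,d\theta\Big),\qquad R(u,\theta)=\{i: w_{ij}-u_j>\theta\text{ for some }j\}.$$

Let $u$ and $u'$ be optimal for $J$ and $J'$. Use their componentwise minimum for $J\cup J'$, and their maximum for $J\cap J'$. The total of the linear terms does not increase. The minimum gives the set $R(u,\theta)\cup R(u',\theta)$, and the maximum gives a subset of $R(u,\theta)\cap R(u',\theta)$. Since $\rho$ is nondecreasing and submodular, $M$ is submodular.

The sufficiency of (1.2) now follows as before. So does Theorem 5, once each block is subjected to (8.1) scaled by $x_{ab}$. For fixed $m$ there are polynomially many constraints and polynomially many matchings, so $\Pi(\Delta)$ is solvable in polynomial time.

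Suppose next that $\Delta$ is not a matroid. By the local form of the augmentation axiom [14, Theorem 39.1], there are a set $U$ and distinct processors $i_1,i_2,i_3\notin U$ with

$$U\cup\{i_1,i_2\},\ U\cup\{i_3\}\in\Delta,\qquad U\cup\{i_1,i_3\},\ U\cup\{i_2,i_3\}\notin\Delta.$$

Give each processor in $U$ a job of its own that fills the horizon. Then $i_1$ and $i_2$ may work together, but $i_3$ may work only when both are idle.

Take $H=2$ and one unit job for each of $i_1,i_2,i_3$. The windows $[0,1)$, $[0,1)$, $[0,2)$ admit a schedule. The windows $[0,1)$, $[1,2)$, $[0,2)$ do not, although no overlap has increased. So (1.2) is no longer sufficient.

Now take an instance of SUBSET SUM, with positive integers $a_1,\dots,a_s$ of total $a$ and a positive target $b$. Let $H=3a$ and $\tau_k=3(a_1+\dots+a_{k-1})$. Besides the jobs on $U$, create the following jobs, each confined to one processor.

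| job | processor | length | release date | deadline |
|---|---|---|---|---|
| $X_k$ | $i_1$ | $a_k$ | $\tau_k$ | $\tau_k+3a_k$ |
| $Y_k$ | $i_2$ | $a_k$ | $\tau_k+2a_k$ | $\tau_k+3a_k$ |
| $Z$ | $i_3$ | $a+b$ | $0$ | $H$ |

The order of delivery is $X_1,Y_1,\dots,X_s,Y_s$, followed by the remaining jobs. All delivery times except those of the $X_k$ are forced. Write the delivery time of $X_k$ as $\tau_k+a_k+\epsilon_k$, where $\epsilon_k\ge0$. Up to a constant, the objective is $\sum\epsilon_k$.

Let $v_k\le a_k$ be the time for which $X_k$ and $Y_k$ run together. The time left for $Z$ is $a+\sum v_k$, so feasibility requires $\sum v_k\ge b$. If $v_k>0$, then $X_k$ finishes no earlier than $\tau_k+2a_k+v_k$. Hence

$$\sum_k\epsilon_k\ \ge\sum_{k:\,v_k>0}(a_k+v_k)\ \ge\ 2\sum_kv_k\ \ge\ 2b.$$

If equality holds throughout, every positive $v_k$ equals $a_k$, and these numbers sum to $b$. Conversely, given a subset with sum $b$, run $X_k$ together with $Y_k$ for $k$ in the subset, and run the other $X_k$ as soon as they are released. Then $Z$ fits in the remaining time, and $\sum\epsilon_k=2b$. We have established our last theorem.

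**Theorem 9.** *Fix $m$ and $\Delta$, and allow $p_{ij}=\infty$. If $\Delta$ is a matroid, then for windows of unchanged length condition (1.2) ensures that realizable matrices remain realizable, and $\Pi(\Delta)$ is solvable in polynomial time. If $\Delta$ is not a matroid, then (1.2) does not ensure this, and $\Pi(\Delta)$ is NP-hard.*

## References

[1] A. Antoniadis, D. Graafsma, R. Hoeksma and M. Vlasiou, "Refining the complexity landscape of speed scaling: hardness and algorithms," arXiv:2512.17663.

[2] P. Baptiste, P. Brucker, M. Chrobak, C. Dürr, S. A. Kravchenko and F. Sourd, "The complexity of mean flow time scheduling problems with release times," *J. Scheduling* 10 (2007); arXiv:cs/0605078.

[3] K. Bezdek and R. Connelly, "Pushing disks apart: the Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.* 553 (2002).

[4] K. Djellab, "Scheduling preemptive jobs with precedence constraints on parallel machines," *European J. Oper. Res.* 117 (1999).

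[5] T. Gonzalez and S. Sahni, "Open shop scheduling to minimize finish time," *J. ACM* 23 (1976).

[6] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.* 21 (1974).

[7] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.* 13 (1976).

[8] S. A. Kravchenko and F. Werner, "Preemptive scheduling on uniform machines to minimize mean flow time," *Computers & Oper. Res.* 36 (2009).

[9] J. Labetoulle, E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, "Preemptive scheduling of uniform machines subject to release dates," in *Progress in Combinatorial Optimization*, Academic Press, 1984.

[10] E. L. Lawler and J. Labetoulle, "On preemptive scheduling of unrelated parallel processors by linear programming," *J. ACM* 25 (1978).

[11] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly* 60 (1953).

[12] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

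[13] D. Prot, O. Bellenguez-Morineau and C. Lahlou, "New complexity results for parallel identical machine scheduling problems with preemption, release dates and regular criteria," *European J. Oper. Res.* 231 (2013); arXiv:1112.4400.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[15] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Res. Logist. Quart.* 9 (1962).

[16] R. Sitters, "Two NP-hardness results for preemptive minsum scheduling of unrelated parallel machines," *Proc. IPCO*, 2001.
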